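# Averaging Differentially Private E-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging is the standard way to merge e-values computed on the same data. For private e-values it has so far been analyzed by composition, under which merging $k$ independently privatized e-values requires a bias linear in $k$. We determine the bias that is actually needed. Under Rényi and approximate differential privacy it is $(\gamma^\star+o(1))\log k$, where $\gamma^\star$ is set by the privacy of a positive stable law. The biased Gaussian mechanism has a sharp threshold at $(1+\gamma^\star)^2\log k$, and the biased Laplace mechanism eventually fails at every scale. Under concentrated and pure privacy the optimal bias grows like $\sqrt k$ and $k$, and we find both leading constants.

## 1 Introduction

A weighted average of e-values is an e-value under any dependence (Vovk and Wang, 2021). Csillag and Mesquita (2025) privatize an e-value $E$ by releasing $Ee^{-\xi}$, where the noise $\xi$ is biased to keep the result valid. The bias $\mathbb E\xi$ is the amount of expected log-evidence lost. They single out averaging as the one operation whose privacy guarantee degrades: their Proposition 3.7 charges an average as much as the release of all its terms.

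We ask how much of that charge is real. *If $k$ e-values on the same data are privatized independently and only their average is released, how small can the bias be?* A curator who sees all the raw e-values could average first and add noise once. The question concerns settings with no such curator, for example sites that hold data on the same people and combine their results by secure summation.

The table gives the answer for log-sensitivity $\Delta$, up to factors $1+o(1)$ as $k\to\infty$.

| Privacy notion | Bias by composition | Optimal bias |
|---|---|---|
| $(\alpha,\epsilon)$-Rényi | $k\alpha\Delta^2/(4\epsilon)$ | $\gamma^\star\log k$ |
| $(\epsilon,\delta)$ | order $k$ | $\gamma^\star\log k$ |
| $\rho$-zCDP | $k\Delta^2/(4\rho)$ | $\frac\Delta2\sqrt{\pi k/\rho}$ |
| pure, $\epsilon>\Delta$ | unavailable once $k\ge\epsilon/\Delta$ | $k\Delta/\epsilon$ |

**Our contributions**

- We find the optimal bias under Rényi and approximate privacy. It is approached by Gaussian noise plus a truncated exponential. The lower bound also covers mechanisms that are not multiplicative.
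- We find the exact threshold of the biased Gaussian mechanism. It tolerates exponentially more averaging than composition certifies, but needs at least four times the optimal bias.
- We find the optimal bias under concentrated and pure privacy, which shows that the logarithmic rate does not extend to them.

**Related work.** The best previous guarantees for dependent averages that we know of come from composition: Csillag and Mesquita (2025, Proposition 3.7 and Theorem 3.9) and, under Gaussian privacy, Kuang et al. (2026, Corollary 1). The latter improve on composition for products over independent datasets. Jacobsen et al. (2026) find the optimal e-power for a trusted curator under pure privacy.

Logarithmic privacy costs are known for releasing the index of a noisy maximum (Zhu and Wang, 2022). The best of a random number of runs also avoids composition (Liu and Talwar, 2019; Papernot and Steinke, 2022). Neither result covers the value of a sum with a fixed number of terms. The lower bounds in Theorem 3.5 use the obstruction that Papernot and Steinke give for a fixed number of runs, namely the event that every run is poor.

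Splitting additive noise among sites is standard (see Pagh and Stausholm, 2022), and Wang et al. (2022) show that symmetric stable sketches are private. Positive stable noise has infinite mean, so it cannot be applied to e-values directly. Our lower bound adapts the series representation of stable laws of LePage et al. (1981). Stable limits for equally weighted sums of lognormals are known from the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). Privacy requires in addition that likelihood ratios be controlled uniformly over all weights.

## 2 Background

### 2.1 Differential privacy

Let $P,Q$ be the output laws on neighboring datasets, with densities $p,q$, and put $I_\alpha(P,Q)=\int p^\alpha q^{1-\alpha}$. Take $\alpha>1$, $\epsilon,\rho>0$ and $0<\delta<1$.

- $(\alpha,\epsilon)$-Rényi privacy requires $I_\alpha(P,Q)\le e^{(\alpha-1)\epsilon}$ (Mironov, 2017).
- Approximate, or $(\epsilon,\delta)$, privacy requires $\int(p-e^\epsilon q)_+\le\delta$.
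- $\rho$-zero-concentrated privacy (zCDP) requires $(\alpha,\alpha\rho)$-Rényi privacy for all $\alpha>1$. It gives $j^2\rho$-zCDP at distance $j$ (Bun and Steinke, 2016).
- Pure privacy requires $p\le e^\epsilon q$.

We treat the first two together by writing either one as $\mathsf D(P,Q)\le\tau$. As an $f$-divergence, $\mathsf D$ is jointly convex, does not increase under post-processing, and is lower semicontinuous under weak convergence.

### 2.2 E-values

An e-value is a nonnegative statistic with mean at most one under the null. Its log-sensitivity is the largest change in $\log E$ between neighboring datasets. We call $X=e^{-\xi}>0$ a *valid noise* if $\mathbb EX\le1$, and $b(X)=-\mathbb E\log X$ its *bias*. Multiplying an e-value by an independent valid noise gives an e-value.

### 2.3 Positive stable laws

For $\gamma>0$ put $a=1/(1+\gamma)$, and define $S_a$ by $\mathbb Ee^{-uS_a}=e^{-u^a}$. For independent factors and copies, and $a<a'<1$, Laplace transforms give

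$$\sum_i w_iS_a^{(i)}\overset d=\Big(\sum_i w_i^a\Big)^{1/a}S_a,\qquad S_a\overset d=S_{a'}\,S_{a/a'}^{1/a'}.\tag{1}$$

The density of $S_a$ is positive on $(0,\infty)$, and $\mathbb ES_a^\zeta=\Gamma(1-\zeta/a)/\Gamma(1-\zeta)$ for $\operatorname{Re}\zeta<a$ (Zolotarev, 1986). Kanter (1975) showed that

$$S_a\overset d=(A/W)^\gamma,\qquad\text{so}\qquad \mathbb P(S_a\le y)=\mathbb E\exp(-Ay^{-1/\gamma}).\tag{2}$$

Here $W$ is standard exponential, and $A$ is an independent variable with positive essential infimum $A_0$.

## 3 Averaging Private E-Values

Throughout, $\Delta>0$ and the privacy parameters are fixed.

### 3.1 Averageable noise

Let $X_1,\dots,X_k$ be independent copies of $X$. For nonzero $w\in[0,\infty)^k$ put

$$Y_w=\log\sum_{i=1}^k w_iX_i.$$

Call $w,w'$ *adjacent* if $e^{-\Delta}w_i\le w_i'\le e^\Delta w_i$ for every $i$.

**Definition 3.1.** A noise $X$ is *$k$-averageable* for a privacy notion if the laws of $Y_w$ and $Y_{w'}$ satisfy that notion for all adjacent $w,w'$. We write $b_k^\star$ for the infimum of the bias over valid $k$-averageable noises.

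This says exactly that $\sum_i\eta_iE_i(D)X_i$ is private for all averaging weights $\eta_i$ and all e-values of log-sensitivity at most $\Delta$. In one direction take $w_i=\eta_iE_i(D)$. In the other, let $E_i(D)$ be a small common multiple of $w_i$ or $w_i'$ according to the parity of $|D|$. Zero weights are allowed, so each single term and each sub-average is private too.

By concavity, $\mathbb EY_w\ge\log\sum_iw_i-b(X)$, with equality when one weight is nonzero. The bias is therefore also the worst-case loss of the average.

### 3.2 Rényi and approximate privacy

A sum of many noises with finite mean concentrates, and then reveals its scale. By (1), stable noise never concentrates, but it is not valid. The optimal noise imitates a stable law over the range that $k$ samples can explore. Define

$$L(\gamma)=\max\{\mathsf D(S_a,e^\Delta S_a),\ \mathsf D(e^\Delta S_a,S_a)\},\qquad\gamma^\star=\inf\{\gamma>0:L(\gamma)\le\tau\}.$$

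**Proposition 3.2 (The constant).** We have $0<\gamma^\star<\infty$, and $L(\gamma)<\tau$ for all $\gamma>\gamma^\star$. Under $(\alpha,\epsilon)$-Rényi privacy,

$$\frac{\Delta}{\log\big(1+\frac1{\alpha-1}\big)}\le\gamma^\star\le\frac{\Delta}{\log\big(1+\frac{1-e^{-(\alpha-1)\epsilon}}{\alpha-1}\big)}.$$

For $\alpha=10$ and $\epsilon=1$ this gives $9.491\Delta\le\gamma^\star\le9.493\Delta$. The lower bound does not involve $\epsilon$, so no fixed budget, however large, makes averaging free.

**Theorem 3.3 (Optimal bias).** Under Rényi or approximate privacy,

$$b_k^\star=(\gamma^\star+o(1))\log k.$$

More precisely, fix $\gamma_0>\gamma^\star$, put $a_0=1/(1+\gamma_0)$, and let $s$ be a sufficiently large constant. Let $Z$ be standard normal. Let $V$ be an independent exponential variable of rate $a_0$, conditioned to be at most $T=a_0^{-1}\log k+\log\log k$. Then

$$X=e^{sZ+V}/\,\mathbb Ee^{sZ+V}$$

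is $k$-averageable for all large $k$, and has bias at most $\gamma_0\log k+O(\log\log k)$.

For the lower bound we draw the weights at random from a Pareto law. Every noise of small bias then produces an approximately stable sum, so no noise can do better than the stable law does.

**Theorem 3.4 (Biased Gaussian and Laplace mechanisms).** Consider Rényi or approximate privacy.

1. Let $\xi\sim\mathcal N(b_k,2b_k)$. If $\liminf b_k/\log k>(1+\gamma^\star)^2$, then $e^{-\xi}$ is $k$-averageable for all large $k$. If $\limsup b_k/\log k<(1+\gamma^\star)^2$, then for all large $k$ it is not.
2. For all large $k$, no valid noise with Laplace-distributed $\xi$ is $k$-averageable.

Since $(1+\gamma^\star)^2\ge4\gamma^\star$, Gaussian noise has the optimal order but never the optimal constant.

### 3.3 Concentrated and pure privacy

These notions protect very rare events more strongly, including the event that all $k$ noises are small. This changes the rate.

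**Theorem 3.5.** Under $\rho$-zCDP,

$$b_k^\star=(1+o(1))\,\frac\Delta2\sqrt{\frac{\pi k}{\rho}}.$$

Under pure privacy, $b_k^\star=(1+o(1))\,k\Delta/\epsilon$ if $\epsilon>\Delta$, and no valid $k$-averageable noise exists if $\epsilon\le\Delta$.

## 4 Application to a Fixed Number of Sites

The results above are asymptotic. Under approximate privacy there is also a closed-form calibration for every $k$.

**Proposition 4.1 (Capped stable mechanism).** Let $\gamma\ge\Delta/\epsilon$, $r=e^{\Delta/\gamma}$ and $0<\theta<1$. Let $X$ be $\min\{S_a,(2k/\theta)^{1/a}\}$ divided by its mean. Then $X$ is $k$-averageable under $(\epsilon,\delta)$-privacy whenever

$$\delta\ge(1-1/r)(re^\epsilon)^{-1/(r-1)}+(1+e^\epsilon)\theta.$$

Its bias is at most $\gamma\log(2k/\theta)+\log(2+2/\gamma)+(1+\gamma)\theta/k$.

For example, take $\Delta=0.05$, $\epsilon=1$ and $\delta=10^{-6}$, with $r=1.09$ and $\theta=10^{-7}$. We compare with the Gaussian mechanism of Csillag and Mesquita (2025, Appendix B.1), calibrated to the Euclidean sensitivity $\sqrt k\Delta$. Composition is better for a hundred sites and far worse for ten thousand.

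| $k$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Bias by composition | 3.5 | 351 | 35,097 |
| Bound of Proposition 4.1 | 14.2 | 16.8 | 19.5 |

## 5 Conclusion

Averaging $k$ independently privatized e-values costs a bias of order $\log k$, $\sqrt k$ or $k$, depending on the privacy notion, and we have found the leading constant in each case. The guarantees cover the release of one average and require its terms to stay hidden. We have not determined the second-order terms, or the optimum when $\Delta$ shrinks with $k$.

## A Proofs from the main text

Throughout, $a=1/(1+\gamma)$, $r=e^{\Delta/\gamma}$ and $\|X\|_p=(\mathbb EX^p)^{1/p}$. Terms with zero weight are discarded.

### A.1 Stable noise

**Lemma A.1.** Let $X=S_aM$ with $M>0$ independent of $S_a$. Then $\mathsf D(Y_w,Y_{w'})\le L(\gamma)$ for all $k$ and all adjacent $w,w'$. Moreover, the distribution function $F$ of $Y_w$ satisfies $F(t-\Delta)\ge F(t)^r$.

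*Proof.* Given the $M_i$, (1) shows that the two sums are distributed as multiples of $S_a$, with scale ratio in $[e^{-\Delta},e^\Delta]$. Adding an independent copy of $uS_a$ turns the pair $(S_a,e^\Delta S_a)$ into a pair with scale ratio $((e^{a\Delta}+u^a)/(1+u^a))^{1/a}$. This takes every value in $(1,e^\Delta]$. Post-processing and joint convexity give the first claim.

By (1) and (2), $F(t)=\mathbb E\exp(-A'e^{-t/\gamma})$ for a positive random variable $A'$. The second claim is then Jensen's inequality. ∎

**Proof of Proposition 3.2.** As $\gamma\to0$, $S_a\to1$ in law. Lower semicontinuity gives $L(\gamma)>\tau$ for small $\gamma$, so $\gamma^\star>0$.

By (2), the pair $(S_a,e^\Delta S_a)$ is a post-processing of $(W,W/r)$. The total variation distance between $W$ and $W/r$ vanishes as $\gamma\to\infty$, so $\gamma^\star<\infty$ under approximate privacy. For Rényi privacy put $v=(\alpha-1)(r-1)$. If $v<1$, then

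$$I_\alpha(W,W/r)=\frac{r^{1-\alpha}}{1-v},\qquad I_\alpha(W/r,W)=\frac{r^\alpha}{1+\alpha(r-1)}\le r^{\alpha-1}\le e^v.$$

Both are at most $1/(1-v)$, which gives the upper bound on $\gamma^\star$.

Conversely, $L(\gamma)\le\tau$ implies $\mathbb P(S_a\le y)^\alpha\,\mathbb P(e^\Delta S_a\le y)^{1-\alpha}\le\tau$. By (2), $-\log\mathbb P(S_a\le y)\sim A_0y^{-1/\gamma}$ as $y\to0$. Hence $(\alpha-1)r\le\alpha$, which is the lower bound.

Finally let $\gamma>\gamma^\star$, and choose $\gamma'<\gamma$ with $L(\gamma')\le\tau$. By (1), the pair for $\gamma$ arises from the pair for $\gamma'$ on multiplying by an independent variable with positive density. The new likelihood ratio is a conditional expectation of the old one, under a conditional law equivalent to Lebesgue measure on $(0,\infty)$. The old ratio is nonconstant and has mean one. So Jensen's inequality is strict for $x^\alpha$, and it is strict for $(x-e^\epsilon)_+$ unless the old divergence is zero. In every case $L(\gamma)<\tau$. ∎

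### A.2 Lower bounds in Theorems 3.3 and 3.4

**Lemma A.2.** Let $\gamma<\gamma^\star$ and $a<p\le1$. There is $c>0$ such that, for all large $k$, every valid $k$-averageable noise satisfies

$$\|X\|_p/\|X\|_a\ge c\,k^{1/a-1/p}.$$

*Proof.* Suppose not. Rescaling does not affect privacy, so along a sequence $k\to\infty$ there are $k$-averageable noises with $\mathbb EX^a=1$ and $k^{1-p/a}\,\mathbb EX^p\to0$.

Draw the weights $w_i$ independently with density $ax^{-a-1}/k$ on $x\ge k^{-1/a}$. For $u>0$,

$$k\big(1-\mathbb Ee^{-uw_1X_1}\big)=\Gamma(1-a)u^a\,\mathbb EX^a-\mathbb E\int_0^{k^{-1/a}}(1-e^{-uxX})\,ax^{-a-1}dx.\tag{3}$$

Since $1-e^{-y}\le y^p$, the last term is at most $\frac a{p-a}u^pk^{1-p/a}\mathbb EX^p\to0$. Therefore $\sum_iw_iX_i$ converges in law to $\Gamma(1-a)^{1/a}S_a$.

The vectors $w$ and $e^\Delta w$ are always adjacent. Joint convexity and lower semicontinuity give $L(\gamma)\le\tau$, which contradicts $\gamma<\gamma^\star$. ∎

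We apply the lemma three times.

*General noise.* Here $\|X\|_1\le1$ and $\|X\|_a\ge e^{-b(X)}$. Taking $p=1$ gives $b(X)\ge\gamma\log k+\log c$. Let $\gamma\uparrow\gamma^\star$.

*Gaussian noise.* Here $\|X\|_p=e^{(p-1)b}$, so $b\ge(\log k)/(ap)-O(1)$. Let $p\downarrow a$ and $\gamma\uparrow\gamma^\star$.

*Laplace noise.* Validity forces the scale below one. For $p<1$ this gives $\|X\|_p/\|X\|_a\le(1-p^2)^{-1/p}$, which violates the lemma for large $k$.

### A.3 Upper bounds in Theorems 3.3 and 3.4

Fix $\gamma^\star<\gamma<\gamma_0$, so that $a_0=1/(1+\gamma_0)<a$. Normalization does not affect privacy, so we work with $\log X=\ell=sZ+V$ in two cases:

- **(G)** $V=0$ and $s^2\ge2a_0^{-2}\log k$;
- **(E)** $s$ is a large constant and $V$ is as in Theorem 3.3.

After normalization the bias is $s^2/2$ in case (G). In case (E) it is

$$s^2/2+\log\mathbb Ee^V-\mathbb EV\le(1-a_0)T+O(1)=\gamma_0\log k+O(\log\log k).$$

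It remains to prove that both noises are $k$-averageable for large $k$. Write $g$ and $G$ for the density and distribution function of $\ell$, and $\bar G=1-G$. Constants below do not depend on $k,w,w'$.

**Lemma A.3 (An approximate stable factor).** There are $\tilde X=S_aM$, with independent factors, and $\pi_k=o(1/k)$ with the following properties. The laws of $\ell$ and $\log\tilde X$ are within total variation $\pi_k$. The distribution function $\tilde G$ of $\log\tilde X$ satisfies $|G-\tilde G|\le\pi_k\tilde G$.

*Proof.* We deconvolve $\log S_a$ from the Gaussian. Put $a_1=(a_0+a)/2$ and

$$\Lambda(\zeta)=\log\Gamma(1-\zeta)-\log\Gamma(1-\zeta/a).$$

The series $(\log\Gamma)''(x)=\sum_{n\ge0}(x+n)^{-2}$ shows that $|\Lambda''|\le B$ on $\operatorname{Re}\zeta\le a_1$, for a constant $B$. So for real $z\le a_1$,

$$\Lambda(z+iu)=\Lambda(z)+iu\Lambda'(z)+R_z(u),\qquad|R_z(u)|\le Bu^2/2.$$

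For $s^2\ge2B$ define the real function

$$m(x)=\frac1{2\pi}\int_{\mathbb R}\exp\big(s^2\zeta^2/2+\Lambda(\zeta)-\zeta x\big)\,du,\qquad\zeta=z+iu.$$

By Cauchy's theorem it does not depend on $z\le a_1$. For each such $z$ we have $|m(x)|\le C\exp(s^2z^2/2+\Lambda(z)-zx)$. Fourier inversion gives $\int e^{\zeta x}m(x)\,dx=e^{s^2\zeta^2/2+\Lambda(\zeta)}$ for $\operatorname{Re}\zeta<a_1$. Hence $\int m=1$, and the convolution of $m$ with the law of $\log S_a$ is $\mathcal N(0,s^2)$.

At $x=s^2z+\Lambda'(z)$, the value $m(x)$ is a positive multiple of $\mathbb Ee^{R_z(Z/s)}$. This expectation is within $\mathbb Ee^{BZ^2/2s^2}-1\le\sqrt2-1$ of one, so it is positive. As $z$ runs over $(-\infty,a_1]$, these points cover $(-\infty,x_0]$, where $x_0=a_1s^2+\Lambda'(a_1)$. Thus $m>0$ there.

Beyond $x_0$ we use the bound on $|m|$ at $a_1$. For $z\in\{0,a_0\}$ it gives, with $C$ independent of $s$,

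$$\int_{x_0}^\infty e^{zx}|m(x)|\,dx\le C\exp\big(s^2z^2/2-s^2(a_1-z)^2/2\big).\tag{4}$$

In case (G), (4) gives $\theta:=\int_{x_0}^\infty|m|\le Ck^{-a_1^2/a_0^2}=o(1/k)$. Let $\log M$ have density proportional to $m\mathbf 1_{(-\infty,x_0]}$. The normalizing constant is within $\theta$ of one. So the total variation distance is at most $2\theta$, and

$$|G(x)-\tilde G(x)|\le\theta\tilde G(x)+\theta\,\mathbb P(\log S_a\le x-x_0)\le2\theta\tilde G(x).$$

In case (E), convolve $m$ with the exponential density of rate $a_0$. The result is $a_0e^{-a_0x}\int_{-\infty}^xe^{a_0u}m(u)\,du$, which is positive for $x\le x_0$. For $x>x_0$, (4) bounds the integral below by

$$e^{s^2a_0^2/2}\big(e^{\Lambda(a_0)}-Ce^{-s^2(a_1-a_0)^2/2}\big),$$

which is positive for large $s$. Take this convolution as the density of $\log M$. Then $\log\tilde X$ has the law of $sZ$ plus an unconditioned exponential. So the total variation distance is at most $e^{-a_0T}=o(1/k)$, and $\tilde G\le G\le\tilde G/(1-e^{-a_0T})$. ∎

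Let $\tilde Y_w$ be the analogue of $Y_w$ for $\tilde X$. Their total variation distance is at most $k\pi_k\to0$. Under approximate privacy, Lemma A.1 and Proposition 3.2 now give

$$\mathsf D(Y_w,Y_{w'})\le L(\gamma)+(1+e^\epsilon)k\pi_k<\delta$$

for large $k$. This finishes that case.

Rényi privacy also requires control of the tails. Write $Y=Y_w$, with density $f$ and distribution function $F$. The density is smooth and positive, because the mean of the Gaussian terms splits off from $Y$ as an independent summand. Replacing one noise by a copy of $\tilde X$ changes $F(t)$ by a factor $1+O(\pi_k)$, as one sees by conditioning on the others. So Lemma A.1 gives, for large $k$,

$$F(t-\Delta)\ge\tfrac12F(t)^r\quad\text{for all }t.\tag{5}$$

**Lemma A.4 (The density does not drop abruptly).** For fixed $h>0$ and $n\ge1$, the moment $\mathbb E[(f(Y)/f(Y+h))^n]$ is bounded uniformly in $w$ and in large $k$.

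*Proof.* We may assume $s\ge1$. Write $g=e^{-U}$. It is the convolution of a Gaussian with a compactly supported log-concave law. Hence $0\le U''\le1$, and $U'$ maps onto $\mathbb R$. Choose $x_1$ with $U'(x_1)=a$.

*Step 1: $k\bar G(x_1)\le1$.* In case (G), $x_1=as^2$ and $\bar G(x_1)\le e^{-a^2s^2/2}\le1/k$. In case (E), with $\Phi$ the normal distribution function,

$$g(x)\propto e^{-a_0x}\big[\Phi(x/s-a_0s)-\Phi((x-T)/s-a_0s)\big].$$

So $U'(T+a_0s^2)\le a_0+1/s<a$ once $s$, and then $k$, are large. Thus $x_1>T$, and $\bar G(x_1)\le\mathbb Ee^{-a_0(T-sZ)}=o(1/k)$.

*Step 2: the largest term is comparable to the sum.* For $x\le x_1$ and $u\ge0$ we have $g(x-u)\le e^{au}g(x)$ and $g(x+u)\ge e^{-u-u^2/2}g(x)$. The second inequality gives $g(x)\le2\bar G(x)$. We claim that for all $x$,

$$\mathbb E[e^{\ell-x}\mid\ell\le x]\le C\big(\bar G(x)+\bar G(x_1)\big).\tag{6}$$

This is trivial if $G(x)\le1/2$. Otherwise it follows from $\mathbb E[e^{\ell-x};\ell\le x]\le g(x\wedge x_1)/(1-a)+\bar G(x_1)$.

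Let $z_i=\log w_i+\ell_i$, $z^*=\max_iz_i$ and $N=\sum_ie^{z_i-z^*}$. Condition on $z^*$ and on the index attaining it. Then $N-1$ is a sum of independent $[0,1]$-valued variables. By (6) and Step 1, their total mean is at most $C(H+1)$, where

$$H=-\sum_i\log G(z^*-\log w_i).$$

This is minus the logarithm of the distribution function of $z^*$, evaluated at $z^*$, so it is standard exponential. For a small constant $c>0$,

$$\mathbb Ee^{cN}\le e^c\,\mathbb E\exp\big((e^c-1)C(H+1)\big)\le C'.$$

*Step 3: the slopes are small.* Let $J=\max_iU'(\ell_i)_+$. If $U'(x)=u\ge1$, then $U(x)-U(x_1)\ge\int_{x_1}^xU'U''\ge(u^2-1)/2$. Hence $\bar G(x)\le g(x)\le2\bar G(x_1)e^{(1-u^2)/2}$. A union bound gives $\mathbb P(J>u)\le2e^{(1-u^2)/2}$.

*Step 4: a change of variables.* Increase the largest $z_i$ by

$$d=\log\big(1+(e^h-1)N\big)\le h+\log N.$$

This map is injective, increases $Y$ by exactly $h$, and has Jacobian $e^{h-d}$. It multiplies the joint density by at least $e^{-dJ-d^2/2}$. Therefore

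$$\frac{f(Y+h)}{f(Y)}\ge\mathbb E\big[e^{-d-dJ-d^2/2}\,\big|\,Y\big].$$

By Jensen's inequality, the required moment is at most

$$\mathbb Ee^{n(d+dJ+d^2/2)}\le\mathbb Ee^{J^2/8+C(1+d^2)}.$$

Cauchy–Schwarz and Steps 2 and 3 bound the right side. ∎

**Lemma A.5.** Under Rényi privacy there is $\alpha'>\alpha$ such that $I_{\alpha'}(Y_w,Y_{w'})\le C$ for all large $k$ and all adjacent $w,w'$.

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $Y$ is convex in $(\ell_i)$, it follows that $F$ is log-concave. So $\lambda=f/F$ is continuous and nonincreasing. It tends to $0$ at $+\infty$, and to $\infty$ at $-\infty$ because the left tail of $Y$ is at most Gaussian.

Let $f_2,F_2,\lambda_2$ belong to $w'$. Adjacency gives $F(t-\Delta)\le F_2(t)\le F(t+\Delta)$. By concavity,

$$\lambda_2(t)\ge\frac1{3\Delta}\log\frac{F_2(t+3\Delta)}{F_2(t)}\ge\frac1{3\Delta}\log\frac{F(t+2\Delta)}{F(t+\Delta)}\ge\frac{\lambda(t+2\Delta)}3.$$

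With (5), this yields

$$\frac{f(t)}{f_2(t)}\le6\,F(t)^{1-r}\,\Psi(t),\qquad\Psi(t)=\frac{\lambda(t)}{\lambda(t+2\Delta)}.$$

Proposition 3.2 gives $(\alpha-1)(r-1)<1$, so we can choose $\alpha'>\alpha$ with $(\alpha'-1)(r-1)<1$. Now $I_{\alpha'}=\mathbb E[(f/f_2)(Y)^{\alpha'-1}]$, and $F(Y)$ is uniform. By Hölder's inequality, it suffices to bound every moment of $\Psi(Y)$.

Choose $t_1$ with $\lambda(t_1)=1$. For $t\ge t_1$ we have $\Psi(t)\le e^{2\Delta}f(t)/f(t+2\Delta)$, and Lemma A.4 applies.

For $t<t_1$ we have $\Psi(t)\le\lambda(t)/\lambda_*$, where $\lambda_*=\lambda(t_1+2\Delta)$. Concavity and (5) give $\Delta\lambda(t)\le\log2-(r-1)\log F(t)$, so every moment of $\lambda(Y)$ is bounded. By Cauchy–Schwarz, it remains to bound $F(t_1)\lambda_*^{-n}$ for each $n$.

Put $\mathcal I=[t_1-1,t_1]$ and $h=2\Delta+1$. Then $\mathbb P(Y\in\mathcal I)\ge F(t_1)/2$ and $\mathbb P(Y\in\mathcal I+h)\le\lambda_*e^hF(t_1)$. Lemma A.4 and Hölder's inequality give

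$$C\ge\int_{\mathcal I}\frac{f(t)^{n+1}}{f(t+h)^n}\,dt\ge\frac{\mathbb P(Y\in\mathcal I)^{n+1}}{\mathbb P(Y\in\mathcal I+h)^n}\ge\frac{F(t_1)\lambda_*^{-n}}{2^{n+1}e^{nh}}.\qquad∎$$

To finish, let $\varphi_n$ equal $x^\alpha$ on $[0,n]$ and follow its tangent line afterwards. The divergence $\int q\,\varphi_n(p/q)$ is at most $I_\alpha$. It is also Lipschitz in total variation, because its integrand has bounded partial derivatives in $p$ and $q$. Lemmas A.1, A.3 and A.5 therefore give

$$I_\alpha(Y_w,Y_{w'})\le L(\gamma)+C_nk\pi_k+Cn^{\alpha-\alpha'}.$$

Since $L(\gamma)<\tau$, the right side is below $\tau$ once $n$, and then $k$, are large. This completes the proofs of Theorems 3.3 and 3.4. ∎

### A.4 Proof of Theorem 3.5

**Lower bounds.** Let $X$ be valid and $k$-averageable. Put $\ell=\log X$, $w=(1,\dots,1)$ and $t_0=\log2k$. Markov's inequality gives $\mathbb P(Y_w\le t_0)\ge1/2$. Group privacy between $w$ and $e^{j\Delta}w$ then gives

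$$\mathbb P(\ell\le t_0-j\Delta)^k\ge\mathbb P(Y_w\le t_0-j\Delta)\ge q_j.$$

Here $q_j=e^{-j\epsilon}/2$ under pure privacy. Under zCDP, $q_j=2^{-\alpha/(\alpha-1)}e^{-\alpha\rho j^2}$ for any $\alpha>1$. Since $\mathbb E(\ell-t_0)_+\le1$,

$$b(X)\ge\mathbb E(t_0-\ell)_+-t_0-1\ge\Delta\sum_{j\ge1}q_j^{1/k}-t_0-1.$$

The sum is asymptotic to $k/\epsilon$ in the first case and to $\frac12\sqrt{\pi k/(\alpha\rho)}$ in the second. Let $\alpha\downarrow1$.

Under pure privacy, translating an interval by $j\Delta$ reduces its probability under $\ell$ by at most a factor $e^{j\epsilon}$. If $\epsilon\le\Delta$, this forces $\mathbb EX=\infty$.

**Construction.** Let $\omega>0$ be small, and choose parameters as follows.

- Under pure privacy, take $c=0$ and $1<\nu=\beta<\epsilon/\Delta$.
- Under zCDP, take $0<c<2\rho/\Delta^2$, $\nu=c/\omega$ and $\beta=2$.

Define $t_2$ by $\nu e^{-\omega t_2}=\omega^2$, and set

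$$\kappa(t)=\begin{cases}\nu+\min\{c|t|,k\},&t\le0,\\ \nu e^{-\omega t},&0\le t\le t_2,\\ \omega^2e^{-\beta(t-t_2)},&t\ge t_2.\end{cases}$$

Let $X$ be the sum of $e^t$ over the points $t$ of a Poisson process with intensity $\kappa/k$. Its mean is $k^{-1}\int e^t\kappa(t)\,dt$, which is at most one for large $k$. Considering only the largest point gives

$$b(X)\le\int_0^\infty\exp\Big(-\frac1k\int_{-x}^0\kappa\Big)dx.$$

This equals $k/\nu$ under pure privacy, and is at most $\sqrt{\pi k/(2c)}+2$ under zCDP. We may take $\nu$ close to $\epsilon/\Delta$, or $c$ close to $2\rho/\Delta^2$. So it suffices to prove privacy for small $\omega$. From now on, $o(1)$ refers to $\omega\to0$, uniformly in $k$ and $w$.

**The density of the sum.** The variable $Y=Y_w$ is the logarithm of the analogous Poisson sum with intensity $K(t)=k^{-1}\sum_i\kappa(t-\log w_i)$. This function is nonincreasing, and for $d\ge0$,

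$$K(t-d)\le e^{\beta d}K(t),\qquad K(t-d)\le e^{\omega d}\big(K(t)+\omega^2\big).\tag{7}$$

Under zCDP it is also $c$-Lipschitz. With $f,F$ the density and distribution function of $Y$, the Mecke formula for Poisson processes gives

$$\lambda(t):=\frac{f(t)}{F(t)}=\mathbb E[K(t-\Theta)\mid Y<t],\qquad\Theta=-\log(1-e^{Y-t}).$$

In particular $K\le\lambda\le\nu+k$. We claim that

$$K\le\lambda\le(1+o(1))K.\tag{8}$$

Fix $t^*$ and let $R=\sup_{t\le t^*}\lambda(t)/K(t)$, which lies in $[1,\infty)$. Let $t\le t^*$. For $d\ge1$,

$$\mathbb P(\Theta>d\mid Y<t)\le\int_{t+\log(1-e^{-d})}^t\lambda\le2e^{\beta-d}RK(t).$$

So, given $Y<t$, the variable $\Theta$ is stochastically smaller than $d_0=1+\log_+(2e^\beta RK(t))$ plus a standard exponential. There are three cases.

1. If $K(t)>1/\omega$, which occurs only under zCDP, then $\lambda(t)/K(t)\le1+c(d_0+1)/K(t)\le1+o(1)R$.
2. If $\omega\le K(t)\le1/\omega$, then (7) gives $\lambda(t)/K(t)\le\frac{1+\omega}{1-\omega}e^{\omega d_0}\le(1+o(1))R^\omega\le1+o(1)R$.
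3. If $K(t)<\omega$, put $\theta=\omega^{1/(\beta+2)}$. The event $e^{Y-t}\le\theta$ contributes at most $(1-\theta)^{-\beta}K(t)$ to $\lambda(t)$. On $[\theta,1)$, the conditional density of $e^{Y-t}$ is at most $R\theta^{-\beta-1}K(t)$. By (7), $\int_0^1K(t+\log(1-x))\,dx\le2\omega$. Hence $\lambda(t)/K(t)\le(1-\theta)^{-\beta}+2\theta R\le1+o(1)R$.

Thus $R\le1+o(1)R$ uniformly in $t^*$, which proves (8).

**Privacy.** For adjacent $w'$ we have $F_2(t)\ge F(t-\Delta)$ and $\lambda_2(t)\ge K(t+\Delta)$. By (8), the privacy loss $\mathcal L=\log(f/f_2)$ satisfies

$$\mathcal L(t)\le(1+o(1))\,\Delta K(t-\Delta)+\log\frac{K(t)}{K(t+\Delta)}+o(1).\tag{9}$$

Consider pure privacy. If $K(t+\Delta)\ge\omega$, the logarithm is $o(1)$ by (7), and the first term is at most $\nu\Delta+o(1)$. Otherwise the first term is $o(1)$, and the logarithm is at most $\beta\Delta=\nu\Delta$. In both cases $\mathcal L\le\epsilon$ for small $\omega$.

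Now consider zCDP. The variable $H=-\log F(Y)$ is standard exponential, and $H\ge\int_Y^\infty K\ge K(Y)^2/(2c)$. Fix $\mu>0$ with $c\Delta^2<\mu^2<2\rho$. Then (9) gives

$$\mathcal L(Y)\le\mu\sqrt{2H}+C,\tag{10}$$

with $C$ independent of $\omega$. For $u\ge0$ we have $\mathbb Ee^{u\sqrt{2H}}\le1+\sqrt{2\pi}\,ue^{u^2/2}\le e^{u^2/2+3u}$. So the Rényi divergence of order $\alpha$ is at most $\alpha\mu^2/2+3\mu+C$. This is at most $\alpha\rho$ for all $\alpha\ge\alpha_0$, where $\alpha_0$ does not depend on $\omega$.

For the smaller orders, we show that $\mathcal L(Y)_+\to0$ in probability, uniformly in $k,w,w'$.

- By (7), $K(t+u)\ge e^{-\omega u}K(t)-\omega^2$. Integrating over $0\le u\le1/\omega$ gives $K(Y)\le2\omega(H+\omega)$. So the first term of (9) tends to zero in probability.
- Let $K_0(t)$ be the part of $K(t)$ from terms with $t-\log w_i>t_2$. Then $-K'\le\omega K+\beta K_0$ and $\int K_0\le\omega^2$. Since $f\le2K$, the mean of the logarithm in (9) is at most $\omega\Delta+2\beta e^{\beta\Delta}\Delta\omega^2$.

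Bound (10) supplies uniform integrability, so the divergence of order $\alpha_0$ is $o(1)$. For small $\omega$ it is at most $\rho$. Rényi divergence is nondecreasing in the order, so this covers all $\alpha\le\alpha_0$. ∎

### A.5 Proof of Proposition 4.1

We have $(1-e^{-1})\,\mathbb P(S_a>x)\le\mathbb E(1-e^{-S_a/x})\le x^{-a}$, so $\mathbb P(S_a>x)\le2x^{-a}$. Capping at $x_*=(2k/\theta)^{1/a}$ therefore changes the law of each sum by at most $\theta$ in total variation. By Lemma A.1, the divergence is at most $L(\gamma)+(1+e^\epsilon)\theta$.

By (2), $L(\gamma)$ is at most the larger of the two divergences between $W$ and $W/r$. One of them is zero, because $r\le e^\epsilon$. The other is

$$\sup_{x\ge0}\big(e^{-x}-e^{\epsilon-rx}\big)=(1-1/r)(re^\epsilon)^{-1/(r-1)}.$$

For the bias, the tail bound gives $\mathbb E\min\{S_a,x_*\}\le2x_*^{1-a}/(1-a)$. Differentiating $\mathbb ES_a^\zeta$ at zero shows that $\mathbb E\log S_a\ge0$. Hence $\mathbb E\log\min\{S_a,x_*\}\ge-2x_*^{-a}/a$. These two bounds give the stated bias. ∎

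## B Additional theoretical results

The lower bound of Theorem 3.3 does not depend on the noise being multiplicative.

**Proposition B.1.** Let $\mathcal R$ be any randomized map on $[0,\infty)$, possibly depending on $k$, that turns every e-value into an e-value. Suppose that, for independent runs and all averaging weights, $\sum_i\eta_i\mathcal R_i(x_i)$ satisfies Rényi or approximate privacy between adjacent inputs $x,x'$. Then

$$b:=\sup_{x>0}\mathbb E\log\frac{x}{\mathcal R(x)}\ge(\gamma^\star-o(1))\log k.$$

*Proof.* Otherwise $e^b=o(k^\gamma)$ along a subsequence, for some $\gamma<\gamma^\star$. For $x\ge1$, apply $\mathcal R$ to the e-value that equals $x$ with probability $1/x$ and zero otherwise. This gives $\mathbb E\mathcal R(x)\le x$.

Hence $n_j=\|\mathcal R(e^{j\Delta})\|_a$ lies in $[e^{j\Delta-b},e^{j\Delta}]$ for every $j\ge0$. It follows that some $j$ has $n_{j+1}\ge e^{\Delta-1/k}n_j$. Let $X=\mathcal R(e^{j\Delta})/n_j$. Define $X'$ in the same way, except that the input is raised to $e^{(j+1)\Delta}$ with a probability chosen so that $\|X'\|_a=e^{\Delta-1/k}$.

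Both $X$ and $X'$ have mean at most $e^{\Delta+b}=o(k^\gamma)$. By (3) with $p=1$, their Pareto-weighted sums converge in law to $\Gamma(1-a)^{1/a}S_a$ and to $e^\Delta$ times that variable. Given the weights and the set of raised inputs, the two input vectors are adjacent. Joint convexity and lower semicontinuity give $L(\gamma)\le\tau$, a contradiction. ∎
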